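\documentclass[letterpaper,12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title[Beyond Continuous Blackjack]{Beyond Continuous Blackjack: Markov Equilibrium, Fair Share \& the Largest Seat Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study contests in which $n$ players, one after another, see the leading score and draw a score from a distribution chosen from a common menu. The highest score wins. The menu is arbitrary, provided that its distributions are atomless and the upper envelope of their tails is continuous and tends to zero. In every Markov equilibrium, no player wins more often than the average of the players after her. Thus the first seat is worth at most $1/n$, and the last seat is the best. We then determine, up to absolute constants, the largest possible value of each seat in such equilibria. For the last seat it is of order $(\ln n)/n$, and blackjack with a suitable deck attains this order.
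\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In~\cite{Zhao}, M.~Zhao found the equilibrium of continuous blackjack, where players take turns adding uniform random numbers and try to finish highest without passing $1$. The seats are reshuffled in every round, so their values average out. Within a round the seats are unequal. Bay\'on et al.~\cite{Bayon} gave a recursion for their values and tabulated them for up to ten players. The related television game, the Showcase Showdown, was solved in~\cite{CB,TC}. Gerchak and Henig~\cite{GH} showed that later players are favored in \emph{games of boldness}, where each player attempts one task and the hardest successful task wins; see also~\cite{HO}.

Each of these works solves a particular game. We keep the order of play and allow almost any way of producing a score:
\begin{itemize}
\item There are $n\geq2$ players, who take one turn each in a fixed order.
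\item They share a \emph{menu} of probability distributions on the real line.
\item On her turn a player sees the leading score, selects a distribution from the menu, and draws her score from it.
\item The highest score wins. Each player maximizes her own chance of winning.
\end{itemize}
In blackjack, the menu consists of the score distributions of all stopping rules. It could equally describe the routines available to a gymnast or the projects available to a firm. Let $P_j$ be the probability that the $j$-th player wins.

\begin{question*}
Over all such contests, how much can a seat be worth?
\end{question*}

We answer this for \emph{regular} menus, which rule out ties and a jump in the best chance of beating a score, and for \emph{Markov} equilibria, in which a player's choice depends only on her seat and the leading score. The definitions are in section~\ref{sec:model}. In section~\ref{sec:fair} we prove the \textbf{fair share inequality}
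\[
P_j\leq\frac{P_{j+1}+\cdots+P_n}{n-j},\qquad j<n .
\]
It gives $P_1\leq 1/n$, with equality exactly when one distribution in the menu dominates all the others. In section~\ref{sec:away} we prove the \textbf{logarithmic bound}
\[
P_j\leq\frac{1+58\lambda_{n,j}}{n},\qquad\text{where}\quad \lambda_{n,j}:=\sum_{i=n-j+1}^{n-1}\frac1i .
\]
In section~\ref{sec:blackjack} we return to blackjack. One family of decks gives, in the limit, at least $(1+\lambda_{n,j}/2)/(en)$ to every seat $j$, so the bound has the right order for all $n$ and $j$. We also show that blackjack with any atomless deck, in the sense of Definition~\ref{def:bj}, has an equilibrium with $P_1\leq\cdots\leq P_n$. The Appendix shows that this last property fails for some regular menus, and that $P_1\leq1/n$ can fail if ties are shared.

The difficulty is that a follower wants to win, which differs from wanting to pass the leader. She may prefer a long shot that usually leaves the leader in place. An early player could hope to profit from this, and the last player certainly does. For a general menu there are no thresholds to compute, so our proofs use only the fact that each player could have copied the choice of another.

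We know of no earlier upper bounds of this kind for general menus. Contests in which distributions or stopping rules are chosen simultaneously are studied in~\cite{AH,SS}. In sequential contests with costly effort, the direction of the advantage depends on the model: earlier players are favored in~\cite{Hin} and later players in~\cite{DFWZ}.

\section{Markov Equilibrium}\label{sec:model}

For a distribution $G$ let $\bar G(t):=G((t,\infty))$. The symbol $\int_t$ denotes integration over $(t,\infty)$, where $t=-\infty$ is allowed. We write $H_n:=1+\frac12+\cdots+\frac1n$ and use the convention $0^0=1$.

\begin{defn}[Regular Menu]
A nonempty set $\cG$ of probability distributions on $\mathbb R$ is a \emph{regular menu} if its members are atomless and the function
\[
p(t):=\sup_{G\in\cG}\bar G(t)
\]
is continuous and tends to $0$ as $t\to\infty$.
\end{defn}

Thus $p(t)$ is the best available chance of beating $t$. Every finite set of atomless distributions is regular. Some condition on $p$ is needed: if all atomless distributions on $[0,1]$ are allowed, the last player always wins.

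We index strategies by the number of followers. Suppose that the player with $k$ followers selects $G_k^t\in\cG$ when the leading score is $t\in[-\infty,\infty)$, measurably in $t$. Put
\begin{equation}\label{eq:M}
q_k(t):=\bar G_k^t(t),\qquad M_0:=1,\qquad M_{k+1}:=(1-q_k)M_k .
\end{equation}
Then $M_k(t)$ is the probability that a leading score $t$ survives the last $k$ players. Define
\begin{equation}\label{eq:V}
U_k^G(t):=\int_tM_k\,dG,\qquad V_k(t):=\sup_{G\in\cG}U_k^G(t).
\end{equation}

\begin{defn}[Markov Equilibrium]
The strategies form a \emph{Markov equilibrium} if $G_k^t$ attains the supremum $V_k(t)$ for every $t$ and every $0\leq k<n$.
\end{defn}

\begin{remark}
These are the subgame perfect equilibria whose strategies use the same information as the adaptive strategies of~\cite{Zhao}, from which we also borrow the function $M$. For a finite menu they exist by backward induction, and for blackjack they exist by Theorem~\ref{thm:bj}. Randomization is covered by adding mixtures to the menu, which does not change $p$. We never assume that $M_k$ is monotone, as the stability condition of~\cite{Zhao} would imply.
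\end{remark}

Until the end of section~\ref{sec:away} we fix a regular menu and a Markov equilibrium. Let $T_j$ be the best of the first $j$ scores, with $T_0=-\infty$. Ties have probability zero, so
\begin{equation}\label{eq:P}
P_j=\E\,V_{n-j}(T_{j-1}).
\end{equation}
The function $V_k(t)$ is non-increasing in both $k$ and $t$, and $V_0=q_0=p$. Whatever has happened before, a player exceeds $s$ with probability at most $p(s)$. Hence
\begin{equation}\label{eq:basic}
q_k\leq p,\qquad M_k\geq(1-p)^k,\qquad \bp(T_j\leq s)\geq(1-p(s))^j .
\end{equation}

\section{Fair Share}\label{sec:fair}

We will use the probability integral transform in the following form.

\begin{lemma}\label{lem:pit}
Let $G$ be atomless, let $f\geq0$ be bounded and measurable, and put $U(s)=\int_sf\,dG$. For every bounded measurable $\psi$,
\[
\int_t\psi(U(s))f(s)\,dG(s)=\int_0^{U(t)}\psi(u)\,du .
\]
\end{lemma}
\begin{proof}
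The finite measure $f\,dG$ on $(t,\infty)$ has the continuous tail function $U$. Its image under $U$ is therefore Lebesgue measure on $[0,U(t)]$.
\end{proof}

\subsection{Simple Case}
With two players, the familiar copying argument works. We have $M_1=1-p\leq1-\bar G$ for every $G\in\cG$, and so
\[
U_1^G(t)\leq\bar G(t)-\tfrac12\bar G(t)^2\leq\tfrac12 .
\]
Now take three players, and let the first use $G$ and score $s$. The second may pass $s$ with probability smaller than $\bar G(s)$. However, she could earn $U_1^G(s)$ by copying, and by the last display she earns at most $q_1(s)-q_1(s)^2/2$. Therefore $1-q_1(s)\leq\sqrt{1-2U_1^G(s)}$, and Lemma~\ref{lem:pit} gives
\[
P_1=\int(1-q_1)M_1\,dG\leq\int_0^{1/2}\sqrt{1-2u}\,du=\frac13 .
\]
\textbf{A distribution that is valuable to the leader is also valuable to her follower, who cannot collect that much without passing the leader often.}

\subsection{General Case}
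Define the increasing bijection $\phi_k:[0,1]\to[0,\frac1{k+1}]$ by
\[
\phi_k(r):=\int_0^r(1-y)^k\,dy=\frac{1-(1-r)^{k+1}}{k+1}.
\]
The substitution $u=\phi_k(y)$ shows that
\begin{equation}\label{eq:phi}
\int_0^{\phi_k(r)}\big[1-\phi_k^{-1}(u)\big]\,du=\phi_{k+1}(r).
\end{equation}

\begin{lemma}\label{lem:r}
For every $t$ there are numbers $p(t)=r_0(t)\geq r_1(t)\geq\cdots\geq r_{n-1}(t)\geq0$ such that
\[
V_k(t)=\phi_k(r_k(t))\quad\text{and}\quad q_k(t)\geq r_k(t),\qquad 0\leq k<n .
\]
In particular, $V_k\leq\min(p,\frac1{k+1})$ for $k<n$.
\end{lemma}
\begin{proof}
We show by induction on $k<n$ that, for all $G\in\cG$ and all $t$,
\begin{equation}\label{eq:ind}
U_k^G(t)=\phi_k(r_k^G(t))\quad\text{with}\quad \bar G(t)=r_0^G(t)\geq\cdots\geq r_k^G(t)\geq0 .
\end{equation}
This is clear for $k=0$. Assume it for $k$. Applying it to the distribution $G_k^s$ at the point $s$, we obtain
\begin{equation}\label{eq:Vq}
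V_k(s)\leq\phi_k(q_k(s))\qquad\text{for all }s.
\end{equation}
Every $G\in\cG$ satisfies $U_k^G(s)\leq V_k(s)$, so $q_k(s)\geq\phi_k^{-1}(U_k^G(s))$. By Lemma~\ref{lem:pit} and equation~\eqref{eq:phi},
\[
U_{k+1}^G(t)=\int_t(1-q_k)M_k\,dG\leq\int_0^{U_k^G(t)}\big[1-\phi_k^{-1}(u)\big]\,du=\phi_{k+1}(r_k^G(t)).
\]
This proves \eqref{eq:ind} for $k+1$. Now set $r_k:=\sup_Gr_k^G$. These numbers are non-increasing in $k$, they satisfy $V_k=\phi_k(r_k)$, and \eqref{eq:Vq} gives $q_k\geq r_k$.
\end{proof}

\begin{remark}
In continuous blackjack, the equilibrium threshold rises with the number of followers~\cite{Zhao}. For a general menu, the monotonicity of $r_k$ takes the place of this fact.
\end{remark}

\begin{theorem}\label{thm:fair}
For every regular menu and every Markov equilibrium,
\begin{equation}\label{eq:fair}
P_j\leq\frac{P_{j+1}+\cdots+P_n}{n-j},\qquad 1\leq j<n .
\end{equation}
Moreover, $P_1+\cdots+P_m\leq m/n$ for every $m\leq n$, and $P_n=\max_jP_j$.
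\end{theorem}
\begin{proof}
Let $k=n-j$. By Lemma~\ref{lem:r}, $q_i\geq r_i\geq r_k$ for $i\leq k$. Hence
\[
M_{k+1}=\prod_{i=0}^k(1-q_i)\leq(1-r_k)^{k+1}=1-(k+1)V_k .
\]
Given $T_{j-1}=t$, the winner is one of the players $j,\dots,n$ with probability $1-M_{k+1}(t)$. Taking expectations and using \eqref{eq:P}, we get $P_j\leq\bar P_j$, where $\bar P_j$ denotes the average of $P_j,\dots,P_n$. Since $(k+1)\bar P_j=P_j+k\bar P_{j+1}$, it follows that
\[
P_j\leq\bar P_j\leq\bar P_{j+1},
\]
which contains \eqref{eq:fair}. Thus $1/n=\bar P_1\leq\cdots\leq\bar P_n=P_n$. In particular $P_j\leq P_n$, and for $m<n$ we have $P_1+\cdots+P_m=1-(n-m)\bar P_{m+1}\leq m/n$.
\end{proof}

Call $G\in\cG$ \emph{dominant} if $\bar G=p$, that is, if it stochastically dominates the whole menu.

\begin{corollary}\label{cor:equal}
Consider a regular menu and a Markov equilibrium. If the menu has a dominant member, then $P_j=1/n$ for all $j$. Otherwise $P_1<1/n<P_n$.
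\end{corollary}
\begin{proof}
Let $G$ be dominant. By \eqref{eq:P}, \eqref{eq:basic} and Fubini's theorem,
\[
P_j\geq\int\bp(T_{j-1}<s)M_{n-j}(s)\,dG(s)\geq\int(1-\bar G)^{n-1}dG=\frac1n .
\]
The $P_j$ sum to $1$, so all of them equal $1/n$.

Conversely, $P_n=1/n$ forces $P_1=1/n$, because $P_n$ is the largest share. So suppose that $P_1=V_{n-1}(-\infty)=1/n$. Then $r_{n-1}(-\infty)=1$, hence $r_1(-\infty)=1$ and $V_1(-\infty)=1/2$. For $G=G_1^{-\infty}$ this reads
\[
\int(1-p)\,dG=\frac12=\int(1-\bar G)\,dG ,
\]
so $p=\bar G$ holds $G$-almost everywhere. Take $t$ with $\bar G(t)<1$, and $\delta>0$. The set $\{s<t:\bar G(s)<\bar G(t)+\delta\}$ has positive $G$-measure, so it contains a point $s$ with $p(s)=\bar G(s)$. Then $p(t)\leq p(s)<\bar G(t)+\delta$. Thus $p(t)=\bar G(t)$, and this is trivial when $\bar G(t)=1$. So $G$ is dominant.
\end{proof}

\section{Away from Fair Share}\label{sec:away}

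Theorem~\ref{thm:fair} says that the advantage lies with the late seats. We now bound its size. The last player wins with probability $\E\,p(T_{n-1})$, so we must show that the others rarely leave a weak score in the lead.

Constants matter here. If a player with $k$ followers posts a strong score with probability about $c/k$, then a weak lead lasts from the start until $k$ players remain with probability about $(k/n)^c$. Any $c<1$ would permit a polynomial advantage. We need $c=1$ on average, and we obtain it by letting earlier players copy later ones.

\subsection{Imitation}
It is convenient to have $M_k$ and $V_k$ for all $k\geq0$. For $k\geq n$ we set $q_k:=p$ and continue the recursion for $M_k$ in \eqref{eq:M} and the definitions \eqref{eq:V}. No equilibrium property is assumed for these indices. The monotonicity of $V_k$ and the first two inequalities in \eqref{eq:basic} remain valid.

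\begin{lemma}\label{lem:lower}
If $t\in\mathbb R$ and $0<y\leq p(t)$, then $V_k(t)\geq y(1-y)^k$ for all $k\geq0$.
\end{lemma}
\begin{proof}
By regularity there is $s\geq t$ with $p(s)=y$. On $(s,\infty)$ we have $M_k\geq(1-y)^k$. Hence $V_k(t)\geq V_k(s)\geq(1-y)^kp(s)$.
\end{proof}

\begin{lemma}\label{lem:step}
For all $k\geq0$, all $t$ and all $G\in\cG$,
\begin{align}
p(t)M_k(t)&\leq V_k(t),\label{eq:pM}\\
U_{k+1}^G(t)&\geq U_k^G(t)-\bar G(t)V_k(t).\label{eq:step}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:pM} holds for $k=0$. Assume that it holds for $k$ at all points. For $s>t$,
\[
M_k(s)-M_{k+1}(s)=q_k(s)M_k(s)\leq p(s)M_k(s)\leq V_k(s)\leq V_k(t).
\]
Integrating against $G$ gives \eqref{eq:step} for $k$. From it we deduce
\[
V_{k+1}(t)\geq(1-q_k(t))V_k(t).
\]
Indeed, for $k<n$ take $G=G_k^t$. For $k\geq n$ use $\bar G(t)\leq p(t)=q_k(t)$ and take the supremum over $G$. Consequently $V_{k+1}\geq(1-q_k)pM_k=pM_{k+1}$, which is \eqref{eq:pM} for $k+1$.
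\end{proof}

A player may pass a weak leader with a score that is itself weak. To account for this, fix a level $\sigma\in\mathbb R$ and an integer $h\geq1$, and define
\[
S_k:=\sum_{i=k}^{k+h-1}V_i(\sigma),\qquad D_k(t):=\int_{(t,\sigma]}M_k\,dG_k^t\quad(k<n,\ t\leq\sigma).
\]
The number $D_k(t)$ is the probability that the player to move wins with a score at most $\sigma$.

\begin{lemma}\label{lem:block}
For $k<n$ and $t\leq\sigma$,
\[
\big[1-\bar G_k^t(\sigma)\big]S_k\leq S_{k+1}+D_k(t).
\]
\end{lemma}
\begin{proof}
Let $G=G_k^t$. By optimality, $U_k^G(\sigma)=V_k(t)-D_k(t)\geq V_k(\sigma)-D_k(t)$. Now apply \eqref{eq:step} at $\sigma$, with this same $G$, for the indices $k,\dots,k+h-1$. We get
\[
V_{k+h}(\sigma)\geq U_{k+h}^G(\sigma)\geq V_k(\sigma)-D_k(t)-\bar G(\sigma)S_k .
\]
Since $V_{k+h}(\sigma)-V_k(\sigma)=S_{k+1}-S_k$, this is the claim.
\end{proof}

\subsection{The Winning Score}
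\textbf{The errors $D_k$ in Lemma~\ref{lem:block} add up to the very probability that we want to bound.} A long enough block absorbs them.

\begin{theorem}\label{thm:score}
For every regular menu, every Markov equilibrium and every integer $m\geq2$, the winning score $T_n$ satisfies
\[
\bp\Big(p(T_n)\geq\frac1m\Big)\leq\frac{21\,m}{n}.
\]
\end{theorem}
\begin{proof}
Let $\sigma$ be the largest number with $p(\sigma)=1/m$, let $h=8m$, and put $a_j:=\bp(T_j\leq\sigma)$. We have to bound $a_n$.

Apply Lemma~\ref{lem:block} with $k=n-j$ and $t=T_{j-1}$, and integrate over the event $\{T_{j-1}\leq\sigma\}$. This gives
\[
a_jS_{n-j}\leq a_{j-1}S_{n-j+1}+\bp(\text{player $j$ wins and }T_n\leq\sigma).
\]
Sum over $j=1,\dots,n$. The products telescope, $a_0=1$, and the last terms add up to $a_n$. Since $V_i\leq V_{n-1}\leq1/n$ for $i\geq n$, we obtain
\begin{equation}\label{eq:tele}
a_n(S_0-1)\leq S_n\leq\frac{8m}n .
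\end{equation}

To bound $S_0$ from below, apply Lemma~\ref{lem:lower} to $V_i(\sigma)$, with $y=1/m$ for $i<m$ and with $y=1/(i+1)$ for $i\geq m$. As $(1-\frac1{i+1})^i\geq1/e$,
\[
S_0\geq1-\Big(1-\frac1m\Big)^m+\frac{H_{8m}-H_m}{e}.
\]
The trapezoid rule for the convex function $1/u$ gives $H_{8m}-H_m\geq\ln8-\frac1{2m}$. Also
\[
1+m\ln\Big(1-\frac1m\Big)=-\sum_{l\geq1}\frac{m^{-l}}{l+1}\leq-\sum_{l\geq1}\frac{(2m)^{-l}}{l}=\ln\Big(1-\frac1{2m}\Big),
\]
so $(1-\frac1m)^m\leq(1-\frac1{2m})/e$. Therefore $S_0-1\geq(\ln8-1)/e>8/21$, and \eqref{eq:tele} finishes the proof.
\end{proof}

\subsection{Bounds for Every Seat}

\begin{theorem}\label{thm:seats}
For every regular menu, every Markov equilibrium and every $1\leq j\leq n$,
\[
\frac1n\Big(1-\frac1n\Big)^{n-1}\leq P_j\leq\frac{1+58\lambda_{n,j}}n,\qquad \lambda_{n,j}=\sum_{i=n-j+1}^{n-1}\frac1i .
\]
\end{theorem}
\begin{proof}
For the lower bound choose $\sigma$ with $p(\sigma)=1/n$. By \eqref{eq:P}, \eqref{eq:basic} and Lemma~\ref{lem:lower},
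\[
P_j\geq\bp(T_{j-1}\leq\sigma)V_{n-j}(\sigma)\geq\Big(1-\frac1n\Big)^{j-1}\frac1n\Big(1-\frac1n\Big)^{n-j}.
\]

For the upper bound let $\ell=n-j+1$ and $m\geq\ell+1$, and take $\sigma$ as in the proof of Theorem~\ref{thm:score}. Given the first $j-1$ scores, the remaining $\ell$ scores are all at most $\sigma$ with probability at least $(1-1/m)^\ell\geq1/e$. Hence
\[
\bp\Big(p(T_{j-1})\geq\frac1m\Big)\leq e\,\bp\Big(p(T_n)\geq\frac1m\Big)\leq\frac{58\,m}n .
\]
By Lemma~\ref{lem:r}, $V_{n-j}\leq\min(p,1/\ell)$. Therefore
\[
P_j\leq\int_0^{1/\ell}\bp\big(p(T_{j-1})>y\big)\,dy
\leq\frac1n+\sum_{m=\ell+1}^n\Big(\frac1{m-1}-\frac1m\Big)\frac{58\,m}n
=\frac{1+58\lambda_{n,j}}n .\qedhere
\]
\end{proof}

\begin{remark}
In particular, a seat with $j=o(n)$ is worth at most $(1+o(1))/n$, uniformly over menus. The last $\ell$ seats together are worth $O\big(\frac\ell n\ln\frac{en}\ell\big)$, so a vanishing fraction of the players wins a vanishing fraction of the time.
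\end{remark}

\section{The Road Back to Blackjack}\label{sec:blackjack}

\subsection{General Deck}

\begin{defn}[Blackjack]\label{def:bj}
A \emph{deck} consists of a filtration $(\mathcal F_m)$, adapted totals $0<X_1\leq X_2\leq\cdots$ with atomless distributions, and a finite stopping time $\beta\geq2$, the time of the bust. Each player has an independent copy of the deck and chooses a stopping time $1\leq\tau\leq\beta$. Her score is $X_\tau$ if $\tau<\beta$. A bust is recorded as an independent uniform score in $[-1,0]$.
\end{defn}

The game of~\cite{Zhao} has uniform increments and $\beta=\min\{m:X_m>1\}$. A limit of $N$ cards is imposed by replacing $\beta$ with $\min(\beta,N+1)$. The cards need not be independent.

The menu of a deck is regular, because its members are atomless and $p(t)=\bp(X_{\beta-1}>t)$. On $t\leq0$ we have $q_0=p=1$, so $M_k=0$ there for $k\geq1$. In the equilibrium below, the last player takes a single card if everyone else has gone bust. A bust thus never wins, and the way it is recorded does not matter.

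\begin{theorem}\label{thm:bj}
For every deck and every $n$ there is a Markov equilibrium with $P_1\leq P_2\leq\cdots\leq P_n$. In it, a player who is ahead stays whenever staying is optimal.
\end{theorem}
\begin{proof}
We use a standard fact about optimal stopping~\cite[Chapter VI]{Nev}. Let $(R_m)$ be bounded and adapted, with Snell envelope $Z_m=\operatorname{ess\,sup}_{\tau\geq m}\E[R_\tau\mid\mathcal F_m]$, and let $\rho$ be a finite stopping time. If the first $m\geq\rho$ with $R_m=Z_m$ is almost surely finite, then it maximizes $\E R_\tau$ over finite stopping times $\tau\geq\rho$.

Given $M_k$, let $R^k_m:=M_k(X_m)I_{\{m<\beta\}}$, with Snell envelope $Z^k$. Both processes vanish from time $\beta$ on. Define
\[
\tau_k(t):=\beta\wedge\min\{m:X_m>t,\ R_m^k=Z_m^k\},
\]
which is jointly measurable in $t$ and the cards. If $k=0$ and $t<0$, this rule takes one card and wins. In all other cases a bust is worthless. The player's reward is then $0$ before $\rho=\beta\wedge\min\{m:X_m>t\}$, and it is $R^k_m$ from $\rho$ on, since the totals do not decrease. So $\tau_k(t)$ is optimal. It determines $G_k^t$ and $M_{k+1}$, and by induction we obtain a Markov equilibrium.

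Fix $k\leq n-2$. For $s\geq0$ we have $q_k(s)=\bp(\tau_k(s)<\beta)$, and $\tau_k(s)$ is non-decreasing in $s$. Thus $L:=1-q_k$ is non-decreasing on $[0,\infty)$. For $l\geq m$ we get $R_l^{k+1}=L(X_l)R_l^k\geq L(X_m)R_l^k$, and hence $Z_m^{k+1}\geq L(X_m)Z_m^k$. Almost surely, therefore,
\begin{equation}\label{eq:nested}
R_m^{k+1}=Z_m^{k+1}\ \text{ and }\ L(X_m)>0\quad\Longrightarrow\quad R_m^k=Z_m^k .
\end{equation}

Let $G=G_{k+1}^t$. We claim that $q_k(s)\geq\bar G(s)$ for $s\geq0$. This is trivial if $L(s)=0$. If $L(s)>0$ and the rule $\tau_{k+1}(t)$ ends with a score above $s$, then \eqref{eq:nested} gives $\tau_k(s)\leq\tau_{k+1}(t)<\beta$ on the same cards. This proves the claim.

It follows that $M_{k+1}\leq(1-\bar G)M_k$ on $[0,\infty)$. The same holds on $(-\infty,0)$, where the left side vanishes. By Fubini's theorem,
\[
V_{k+1}(t)\leq\int_t(1-\bar G)M_k\,dG=\int U_k^G(t\vee u)\,dG(u)\leq\int V_k(t\vee u)\,dG(u).
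\]
Put $k+1=n-j$ and $t=T_{j-1}$, and take expectations. The result is $P_j\leq P_{j+1}$.
\end{proof}

\subsection{A Deck with a Bust Card}
Let $0<\eps<1$. In the \emph{$\eps$-deck}, the cards have independent exponential values of mean $1$. Each card after the first is, independently, a bust card with probability $\eps$. There is no other way to go bust, and a player sees only the cards she has drawn.

As $\eps\to0$, this game approaches the game of boldness of Gerchak and Henig~\cite{GH}. We claim no novelty for the solution of that limiting game, and derive it below only because the convergence proof needs it. Theorem~\ref{thm:seats} shows that no seat in any regular contest can do better by more than a constant factor.

\begin{theorem}\label{thm:sharp}
Fix $n$ and $j$, and let $\ell=n-j+1$. For the $\eps$-deck and the equilibrium of Theorem~\ref{thm:bj},
\begin{equation}\label{eq:limit}
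\lim_{\eps\to0}P_j=\frac1n\bigg[\Big(1-\frac1\ell\Big)^{\ell-1}+\sum_{i=\ell+1}^n\frac1i\Big(1-\frac1i\Big)^{\ell-1}\bigg].
\end{equation}
\end{theorem}
\begin{proof}
A geometric sum of exponential variables is exponential, so $p(t)=e^{-\eps t}$ for $t\geq0$. All leading scores $t\leq0$ produce the same play. We may therefore use $x=p(t)\in(0,1]$ as the state, with $x=1$ standing for $t=0$. We write $M_k^\eps(x)$ and $V_k^\eps(x)$ accordingly.

Let $\mu^\eps_{k,x}$ be the sub-probability law of $p(X_\tau)$ on the event that the player with $k$ followers passes the leader without going bust. The process $e^{\eps X_m}I_{\{m<\beta\}}$ is a nonnegative martingale with mean $1/(1-\eps)$. By optional stopping,
\begin{equation}\label{eq:mass}
\int z^{-1}\,d\mu_{k,x}^\eps(z)\leq\frac1{1-\eps}.
\end{equation}

Define $f_k(z):=z\prod_{i=1}^k\big(1-\min(z,1/i)\big)$ on $[0,1]$. On each interval $[0,x]$ with $x>0$, it has the unique maximizer
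\[
y=y_k(x):=\min\Big(x,\frac1{k+1}\Big).
\]
This is clear for $k=0$. For $k\geq1$ we have $f_k(z)=z(1-z)^k$ on $[0,1/k]$, which increases strictly up to $1/(k+1)$ and then decreases strictly. For $z\geq1/k$, induction gives $f_k(z)=(1-\frac1k)f_{k-1}(z)\leq(1-\frac1k)f_{k-1}(\frac1k)=f_k(\frac1k)$.

We claim that whenever $\eps\to0$ and $x_\eps\to x\in(0,1]$,
\begin{equation}\label{eq:conv}
\mu_{k,x_\eps}^\eps\to y\,\delta_y\ \text{ weakly},\qquad V_k^\eps(x_\eps)\to f_k(y)=y(1-y)^k .
\end{equation}
Assume this for all indices below $k$. Taking total masses shows that $zM_k^\eps(z)\to f_k(z)$ uniformly on compact subsets of $(0,1]$. Both functions lie in $[0,z]$, so the convergence is uniform on $(0,1]$.

The player may stop at the first total whose $p$-value is below $y_\eps=y_k(x_\eps)$. She gets there with probability $y_\eps$, and her overshoot $Y$ is exponential with mean $1$. This rule earns $y_\eps\,\E M_k^\eps(y_\eps e^{-\eps Y})$, which tends to $f_k(y)$. Hence the measures $d\nu_\eps:=z^{-1}d\mu^\eps_{k,x_\eps}$ satisfy
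\[
\liminf\int f_k\,d\nu_\eps=\liminf V_k^\eps(x_\eps)\geq f_k(y)>0 .
\]
By \eqref{eq:mass}, each weak limit point of $\nu_\eps$ on $[0,1]$ has mass at most $1$, and it is carried by $[0,x]$. Since the maximizer is unique, this limit point is $\delta_y$. Both statements in \eqref{eq:conv} follow.

Because \eqref{eq:conv} holds along every convergent sequence of states, induction on $j$ shows that $p(T_j)$ converges in law to the $j$-th state $\xi_j$ of the following chain. It starts at $\xi_0=1$. The player with $k$ followers moves it from $x$ to $y_k(x)$ with probability $y_k(x)$, and otherwise leaves it at $x$. For the same reason, $P_j\to\E f_{\ell-1}(y_{\ell-1}(\xi_{j-1}))$.

In this chain, the first success belongs to the player with $i-1$ followers with probability
\[
\frac1i\prod_{l=i+1}^n\Big(1-\frac1l\Big)=\frac1n ,
\]
and the state then stays at $1/i$. So $\xi_{j-1}=1/i$ with probability $1/n$ for each $\ell<i\leq n$, and $\xi_{j-1}=1$ with probability $\ell/n$. This gives \eqref{eq:limit}.
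\end{proof}

\begin{corollary}\label{cor:main}
Take suprema and infima over all regular menus and all their Markov equilibria. For all $n\geq2$ and $1\leq j\leq n$,
\[
\frac{1+\lambda_{n,j}/2}{en}\leq\sup P_j\leq\frac{1+58\lambda_{n,j}}n .
\]
For the first and last seats,
\begin{gather*}
\inf P_1=\frac1n\Big(1-\frac1n\Big)^{n-1},\qquad \sup P_1=\inf P_n=\frac1n,\\
\frac{H_n}n\leq\sup P_n\leq\frac{1+58H_{n-1}}n .
\end{gather*}
\end{corollary}
\begin{proof}
In \eqref{eq:limit} we have $(1-1/i)^{\ell-1}\geq1/e$ for $i\geq\ell$, and $\sum_{i=\ell+1}^n1/i\geq\lambda_{n,j}/2$. The limit equals $\frac1n(1-\frac1n)^{n-1}$ for $j=1$ and $H_n/n$ for $j=n$. A menu with one member gives $1/n$ to every seat. The remaining inequalities are Theorems~\ref{thm:fair} and~\ref{thm:seats}.
\end{proof}

Table~\ref{tab} compares continuous blackjack, whose values are taken from~\cite{Bayon}, with the limit \eqref{eq:limit}.

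\begin{table}[ht]
\caption{First and Last Seats}\label{tab}
\centering
\begin{tabular}{l c c c c c}
\hline\hline
$n$&2&3&4&5&10\\
\hline
$P_1$, continuous blackjack&0.4250&0.2859&0.2176&0.1764&0.0917\\
$P_n$, continuous blackjack&0.5750&0.3893&0.2897&0.2289&0.1088\\
\hline
$P_1$, $\eps$-deck as $\eps\to0$&0.2500&0.1481&0.1055&0.0819&0.0387\\
$P_n$, $\eps$-deck as $\eps\to0$&0.7500&0.6111&0.5208&0.4567&0.2929\\
\hline\hline
\end{tabular}
\end{table}

\begin{remark}
The final state $\xi_n$ is uniform on $\{1,\frac12,\dots,\frac1n\}$. So the order $m/n$ in Theorem~\ref{thm:score} is also best possible for $2\leq m\leq n$.
\end{remark}

\begin{remark}
We have not found the best constant in the bound for $\sup P_n$. Our proofs also leave open what happens in equilibria where indifferent players base their choice on more of the history than the leading score.
\end{remark}

\section{Appendix}

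\subsection{First Can Beat Second}
The average in Theorem~\ref{thm:fair} cannot be replaced by $P_{j+1}$.

\begin{prop}
There is a regular menu with three members such that, for $n=3$, every Markov equilibrium has $P_1>P_2$.
\end{prop}
\begin{proof}
Let $I_i=(-i,1-i)$, so that $I_1$ holds the highest scores. The distributions $A,B,C$ have constant density on each $I_i$, with these masses:
\[
\begin{array}{c|ccccccc}
&I_1&I_2&I_3&I_4&I_5&I_6&I_7\\ \hline
A&0.5&0&0&0.09&0.21&0.2&0\\
B&0.5&0.04&0&0&0.21&0&0.25\\
C&0&0&0.8&0&0&0&0.2
\end{array}
\]
We have $p=\bar B$ on $I_1\cup I_2$, $p\geq0.54$ on $I_3$, $p=0.8$ on $I_4\cup I_5$, $p=\bar A$ on $I_6$, and $p=1$ on $I_7$. Recall that $M_1=1-p$.

\emph{The second player.} Both $A$ and $B$ earn $0.375$ from $I_1$, whereas $C$ earns nothing from $I_1$ and at most $0.8\cdot0.46=0.368$ in total. So she never uses $C$ against a score below $0$. Against a score in $I_1$, the choices $A$ and $B$ give the same $q_1$ and $V_1$. Further, $B$ earns $0.0192$ from $I_2$ and $A$ earns $0.018$ from $I_4$. She therefore uses $B$ on $I_2,\dots,I_5$. The difference $U_1^B-U_1^A$ equals $0.0012$ on $I_5$ and is smaller on $I_6$.

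\emph{The first player.} Both $A$ and $B$ earn $\int_0^{1/2}(1-y)^2dy=7/24$ from $I_1$, whereas $C$ earns at most $0.46\cdot0.368<7/24$. The earnings of $A$ and $B$ also agree on $I_5$. Elsewhere $B$ earns at most $0.04\cdot0.25=0.01$, and $A$ earns at least
\[
0.46\cdot0.018+\int_{0.8}^1(1-y)^2dy>0.0109 .
\]
So she uses $A$.

\emph{The comparison.} By Fubini's theorem, $\int(1-\bar A)M_1\,dA=\int U_1^A\,dA$. Hence
\[
P_1-P_2=\int\Delta\,dA,\qquad\Delta:=(\bar A-q_1)M_1-(V_1-U_1^A).
\]
On $I_1$ we have $\Delta=0$. On $I_4$, write $\bar A=0.5+u$ with $0<u<0.09$. Then $\Delta=0.4u-0.0272$, whose mean is $-0.0092$. On $I_5$ we have $\Delta=0.05\cdot0.2-0.0012=0.0088$.

On $I_6$ we have $\Delta=0$ wherever the second player uses $A$. Wherever she uses $B$, necessarily $\int_{0.8}^{\bar A}(1-y)\,dy\leq0.0012$. Then $\bar A\leq0.81$ and $\Delta\geq0.05\cdot0.19-0.0012>0$. Altogether,
\[
P_1-P_2\geq0.21\cdot0.0088-0.09\cdot0.0092=0.00102 .\qedhere
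\]
\end{proof}

\subsection{Shared Ties}
Our results for regular menus cover bounded integer scores if ties are settled by a public uniform number in $(0,1)$, added to each score at the end of the turn. Indeed, all the tails $\bar G$ are then $1$-Lipschitz, so the menu is regular. Sharing the prize has a different effect.

\begin{prop}
If atoms are allowed and tied winners share the prize equally, there is a menu with four members for which the first of three players has expected payoff at least $0.335>1/3$ in every subgame perfect equilibrium.
\end{prop}
\begin{proof}
One member is the sure score $0$. The other three put mass $0.33$ on $(2,3)$, mass $0.4$ on $(1,2)$, and mass $0.45$ on $(0,1)$, respectively. Each has its remaining mass on $(-1,0)$, and all these masses are spread uniformly.

Against a negative leading score the last player wins surely. Against one leader at $0$ she ties, since $1/2>0.45$. Against two leaders at $0$ she takes the chance $0.45$, since $0.45>1/3$.

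Suppose the first player takes the sure score. If the second player ties, she earns $0.55/2=0.275$. Her three other choices earn
\begin{gather*}
\int_0^{0.33}(1-y)\,dy=0.27555,\qquad\int_0^{0.4}(1-\max(y,0.33))\,dy=0.26555,\\
\int_0^{0.45}(1-\max(y,0.4))\,dy=0.26875 .
\end{gather*}
She takes the first of these and fails with probability $0.67$. The first player then shares the prize with the last, so her expected payoff is $0.335$.
\end{proof}

\end{document}
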